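# Exact Boundary and Continuous Onset of Resource-Induced Phase Transitions in Estimation Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory improves an organism's estimate of its environment, but a noisy memory is costly to operate. For a minimal linear-quadratic-Gaussian model of this trade-off, Tottori and Kobayashi bounded the parameter region in which memory-based solutions appear, taking the memory control to be linear. However, neither the exact phase boundary nor the global optimality of linear control was established. This Letter determines the boundary of the same model over all strategies, linear or nonlinear, and for memory of any dimension. Memory is beneficial if and only if $QD^2E^2>MF(D+2E)^3$, where $D$, $E$, and $F$ are the state, observation, and memory noise intensities, and $Q$ and $M$ weight the error and the control cost. The onset of memory is continuous and is realized by a periodic encoding. The previously reported discontinuous transition belongs to linear control of a scalar memory, which we also solve exactly and which requires strictly more resources before memory pays off.

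---

*Introduction.—* Whether past observations are worth storing depends on how reliable they are and on how much storage costs. Human subjects, for instance, rely on memory at intermediate sensory uncertainty and use simpler strategies at both extremes [1]. A normative theory should predict where such switches occur and whether they are abrupt.

Tottori and Kobayashi introduced a linear-quadratic-Gaussian (LQG) model of estimation with a noisy, costly memory, and numerically found a discontinuous and nonmonotonic transition [2,3]. They then analyzed linear memory controls and derived a necessary condition and an approximate sufficient condition for memory-based stationary points to exist [4]. These conditions leave a gap, and they do not decide which solution is globally optimal. Moreover, the use of linear control rests on a stationarity condition. Since the controller does not retain its past observations, a nonlinear strategy may do better, as in Witsenhausen's counterexample [5].

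This Letter gives the exact phase boundary without any ansatz for the strategy. We show that nonlinear control outperforms linear control near this boundary. The nonmonotonicity and the scaling relation of Ref. [4] survive, whereas the onset of memory becomes continuous.

*Model.—* We use the model of Refs. [2–4], allowing a memory $z_t\in\mathbb R^n$ of any dimension. The case studied in Ref. [4] is $n=1$. The state $x_t\in\mathbb R$ and its observation $y_t$ obey

$$dx_t=-x_t\,dt+\sqrt D\,d\omega_t,\qquad y_t\sim\mathcal N(y_t|x_t,E).\tag{1}$$

A strategy consists of an estimator $\hat x_t=\hat x(y_t,z_t)$ and a memory control $v_t=v(y_t,z_t)$. The observation noise is drawn afresh at each instant. Hence, as in the Fokker–Planck equation of Ref. [3], the memory is driven by the noise-averaged control:

$$dz_t=\bar v_t\,dt+\sqrt F\,d\xi_t,\qquad \bar v_t:=\int v(y,z_t)\,\mathcal N(y|x_t,E)\,dy.\tag{2}$$

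Here $\omega_t$ and $\xi_t$ are independent standard Wiener processes, and $(x_0,z_0)$ is Gaussian. The objective is $J=J_Q+J_M$, where

$$J_Q:=\lim_{T\to\infty}\frac QT\int_0^T\mathbb E(x_t-\hat x_t)^2dt,\qquad J_M:=\lim_{T\to\infty}\frac MT\int_0^T\mathbb E|v_t|^2dt.\tag{3}$$

All five parameters are positive. We admit every measurable strategy for which Eq. (2) has a weak solution with $\int_0^T\mathbb E|v_t|^2dt<\infty$ for all $T$. If the limits in Eq. (3) do not exist, they are taken along a sequence of times realizing the upper limit of the sum. We write $J_n^*$ for the infimum of $J$.

The memoryless strategy, $v=0$ and $\hat x=Dy/(D+2E)$, has the value

$$J_0=\frac{QDE}{D+2E}.\tag{4}$$

Its memory diffuses freely, and in general $z_t$ is not required to have a stationary distribution. Following Refs. [2,4], we use the parameters $\beta:=E/D$ and $\delta:=QD/MF$, and the memory effect $\chi_n:=1-J_n^*/J_0$.

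*Previous Results.—* Reference [4] considers $n=1$ and the linear controls

$$v=-\Phi_{zy}y-\Phi_{zz}z,\qquad\Phi_{zz}\ge0,\tag{5}$$

with the estimator $\mathbb E[x|y,z]$. It shows that a stationary point of $J$ with $\Phi_{zy}\ne0$ requires $\Theta_Q\ge1$ and, up to a quadratic approximation, exists when $\Theta_M\ge1$, where

$$\Theta_Q=\frac{2\beta^2\delta}{(1+2\beta)^2(1+4\beta)},\qquad \Theta_M=\frac{\beta^2\delta}{(1+2\beta)^2\{1+6\beta+\sqrt{4\beta(4+13\beta)}\}}.\tag{6}$$

The exact condition, written there as $\Theta_T\ge1$, was evaluated numerically. For $D=E=F=M=1$, Eq. (6) places it between $Q=22.5$ and $Q\approx137$.

*Theoretical Analysis.—* The unrestricted problem is governed by a single discriminant,

$$\Theta_*:=\frac{\beta^2\delta}{(1+2\beta)^3}=\frac{D^2E^2}{(D+2E)^3}\,\frac{Q}{MF}.\tag{7}$$

**Theorem 1 (phase boundary).** *For every $n\ge1$, the memoryless strategy is optimal among all admissible strategies if and only if $\Theta_*\le1$.*

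Equation (7) displays the scaling relation $Q/MF$ and makes the nonmonotonicity exact. As a function of $E$, $\Theta_*$ vanishes at both ends and has a single maximum at $E=D$. Memory is therefore beneficial on one bounded interval of $E$ if $QD>27MF$, and for no $E$ otherwise. As a function of $D$, the maximum is at $D=4E$, and the corresponding interval is nonempty exactly when $2QE>27MF$.

The proof has two parts. The first is a trade-off that no strategy can violate [see Sec. II in Supplemental Material]. For every admissible strategy with finite $J$, there is a number $u\ge1$ such that

$$J_Q\ge\frac{J_0}{u},\qquad J_M\ge\frac{J_0}{\Theta_*}\,u(u-1).\tag{8}$$

This holds even if $\hat x_t$ and $v_t$ may depend on time and on the whole past of $z$.

With that extra freedom, Eq. (2) is a Gaussian channel with feedback. The optimal code is classical when the encoder observes $x_t$ exactly [6] (see also Ref. [7]). Here the encoder sees only one noisy sample at a time, and the resulting extra cost is what suppresses memory at large $E$. To capture it, we apply the entropy balance of nonlinear filtering [8,9] at two noise levels. We then connect the two balances by Stam's inequality [10] and the Cauchy–Schwarz inequality.

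The second part is a construction. For $\lambda>0$, put $V:=D/(2+\lambda)$ and $\theta_i:=\sqrt{2/F}\,z_i$, and define the *ring strategy*

$$m:=\sqrt{\frac{\lambda V}{n}}\sum_{i=1}^n\sin\theta_i,\qquad v_i=\sqrt{\frac{2F\lambda}{nV}}\,(y-m)\cos\theta_i,\qquad \hat x=m+\frac{V}{V+E}(y-m).\tag{9}$$

Encoding the prediction error $y-m$ is standard in feedback communication [6]. The periodic readout serves a different purpose. A linear memory must pay for the feedback $\Phi_{zz}$ in order to forget. In Eq. (9), the intrinsic noise alone makes $m$ relax at the same rate as $x_t$, so forgetting is free.

With $u=1+\lambda\beta/(1+2\beta)$, this strategy achieves

$$J_Q=\frac{J_0}{u}\left\{1+O\!\left(\frac{\lambda^2}{n}\right)\right\},\qquad J_M=\frac{J_0}{\Theta_*}\,u(u-1)\left\{1+O\!\left(\frac{\lambda}{n}\right)\right\},\tag{10}$$

where the implied constants depend only on an upper bound for $\lambda$ [see Sec. III in Supplemental Material]. Thus Eq. (8) is asymptotically attained as $\lambda\to0$ for every $n$, including $n=1$. It is also attained as $n\to\infty$ for every $\lambda$. These facts give Theorem 1 and the next result [see Sec. IV in Supplemental Material].

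**Theorem 2 (continuous onset and optimal value).** *Let $\Theta_*>1$.*

*(a) There is $c(\beta)>0$ such that, for all $n\ge1$,*

$$c(\beta)\,\frac{(\Theta_*-1)^2}{\Theta_*^2}\le\chi_n\le\frac{(\Theta_*-1)^2}{8\Theta_*}.\tag{11}$$

*(b) Every strategy with $J\le J_0$ satisfies $J_Q\ge J_0\Theta_*^{-1/2}$ and $J_M\le J_0(1-\Theta_*^{-1/2})$.*

*(c) Let $u_*>1$ solve $u_*^2(2u_*-1)=\Theta_*$. There is a constant $C(\beta,\Theta_*)$ such that*

$$0\le\frac{J_n^*}{J_0}-\frac{3u_*-2}{u_*(2u_*-1)}\le\frac{C(\beta,\Theta_*)}{n}.\tag{12}$$

The memory effect therefore grows quadratically from the boundary, and neither the estimation error nor the control cost can jump there.

We finally locate the discontinuity found in Refs. [2–4] by solving the linear problem exactly. Define

$$\sigma:=\frac{2\beta}{(1+2\beta)^2},\qquad w_T(\tau):=\frac{1}{\sqrt{(1+\tau)(3-\tau)}-1},\qquad w_L(\tau):=\frac{2}{1+\tau}.\tag{13}$$

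For $X\in\{T,L\}$, put $w=w_X(\tau)$. Let $\tau_X$ be the unique root in $(0,1)$ of the first equation below, and define $\vartheta_X$ by the second:

$$(w^2-1)(1-\tau^2)=4\sigma\tau^2,\qquad \vartheta_X:=\left.\frac{w(w+1)^2(1+\tau)^2}{16\tau}\right|_{\tau=\tau_X}.\tag{14}$$

**Theorem 3 (linear strategies).** *For every $\beta>0$, we have $1<\vartheta_T<\vartheta_L$, and the scalar linear strategies (5) satisfy the following.*

*(a) Up to the sign of $\Phi_{zy}$, the number of stationary points with $\Phi_{zy}\neq0$ is zero, one, or two according as $\Theta_*$ is less than, equal to, or greater than $\vartheta_T$.*

*(b) Some linear strategy has $J<J_0$ if and only if $\Theta_*>\vartheta_L$. The best linear strategy has $J_Q=J_0$ for $\Theta_*<\vartheta_L$ and $J_Q<J_0/u_L$ for $\Theta_*>\vartheta_L$, where $u_L:=\{1+w_L(\tau_L)\}/2>1$.*

*(c) The best linear value is less than $J_n^*+MF/2$ for every $n$.*

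The proof is in Sec. V of the Supplemental Material. Part (a) closes the gap in Eq. (6), since one may take $\Theta_T=\Theta_*/\vartheta_T$. Part (b) proves that the linear transition is discontinuous. Together with Theorem 1, it also shows that every linear strategy is suboptimal when $1<\Theta_*\le\vartheta_L$. This corrects the statement in Ref. [4] that Eq. (5) entails no loss of optimality.

For example, let $D=E=F=M=1$. Memory becomes beneficial at exactly $Q=27$. Linear memory-based solutions appear at $Q\approx38.6$, and they overtake the memoryless strategy only at $Q\approx44.5$.

*Discussion.—* Of the three features identified in Refs. [2–4], nonmonotonicity and scaling are properties of the unrestricted optimum. The discontinuous onset results from the restriction to linear control. This matters for the evolutionary interpretation in Ref. [2], where acquiring memory requires a large mutation. By Eq. (10), whenever any memory-based strategy is advantageous, so is an arbitrarily weak ring strategy. Whether memory can emerge gradually thus depends on which encodings are available to the organism.

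The boundary extends to the volatile environment $dx_t=-\varepsilon x_tdt+\sqrt{\varepsilon D}\,d\omega_t$ of Ref. [4]. Rescaling time by $\varepsilon$ replaces $(v,F,M)$ by $(v/\varepsilon,F/\varepsilon,\varepsilon^2M)$ for every strategy. Memory is therefore beneficial exactly when $\varepsilon<\Theta_*$.

For finite $n$ and $\Theta_*>1$, we have bounded $J_n^*$ but have not identified a minimizer. In particular, we do not exclude further transitions between different memory-based strategies.

### References

[1] G. Tavoni, T. Doi, C. Pizzica, V. Balasubramanian, and J. I. Gold, Human inference reflects a normative balance of complexity and accuracy, Nat. Hum. Behav. **6**, 1153 (2022).

[2] T. Tottori and T. J. Kobayashi, Resource limitations induce phase transitions in biological information processing, Phys. Rev. Research **7**, L042012 (2025); arXiv:2409.14002.

[3] T. Tottori and T. J. Kobayashi, Theory for optimal estimation and control under resource limitations and its applications to biological information processing and decision-making, Phys. Rev. Research **7**, 043048 (2025); arXiv:2409.14003.

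[4] T. Tottori and T. J. Kobayashi, Theoretical analysis of resource-induced phase transitions in estimation strategies, arXiv:2511.10184 (2025).

[5] H. S. Witsenhausen, A counterexample in stochastic optimum control, SIAM J. Control **6**, 131 (1968).

[6] R. Sh. Liptser, Optimal encoding and decoding for transmission of a Gaussian Markov signal in a noiseless-feedback channel, Probl. Inf. Transm. **10**, 279 (1974).

[7] T. Başar and R. Bansal, Optimum design of measurement channels and control policies for linear-quadratic stochastic systems, Eur. J. Oper. Res. **73**, 226 (1994).

[8] E. Mayer-Wolf and M. Zakai, On a formula relating the Shannon information to the Fisher information for the filtering problem, in *Filtering and Control of Random Processes* (Springer, 1984).

[9] S. K. Mitter and N. J. Newton, Information and entropy flow in the Kalman–Bucy filter, J. Stat. Phys. **118**, 145 (2005).

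[10] A. J. Stam, Inf. Control **2**, 101 (1959); N. M. Blachman, IEEE Trans. Inf. Theory **11**, 267 (1965).

[11] M. Fujisaki, G. Kallianpur, and H. Kunita, Osaka J. Math. **9**, 19 (1972); R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. (Springer, 2001), Chap. 8.

---

# Supplemental Material

## I. Review of Previous Work

This section fixes the notation and states the three earlier results that we use. Put $S:=D/2$. Let $\mathcal Z_t$ be the filtration generated by the memory, and write

$$\pi_t[\,\cdot\,]:=\mathbb E[\,\cdot\,|\mathcal Z_t],\qquad b_t:=\bar v_t-\pi_t[\bar v_t],\qquad \langle X\rangle_T:=\frac1T\int_0^T\mathbb E X_t\,dt.$$

*Filtering equation* [11]. Suppose that $\int_0^T\mathbb E|\bar v_t|^2dt<\infty$ for all $T$, where $\bar v_t$ may depend on $x_t$ and on the past of $z$. Then there is an $n$-dimensional $\mathcal Z_t$-Wiener process $\nu_t$ such that, for every Schwartz function $\phi$,

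$$d\pi_t[\phi(x_t)]=\pi_t[S\phi''(x_t)-x_t\phi'(x_t)]\,dt+F^{-1/2}\pi_t[\phi(x_t)b_t]\cdot d\nu_t.\tag{S1}$$

A random $z_0$ is handled by conditioning on it. Admissible strategies satisfy the hypothesis by Jensen's inequality.

*Stam's inequality* [10]. Let $I(q):=\int(q')^2/q$ be the Fisher information. Probability densities with finite Fisher information satisfy

$$\frac1{I(q_1*q_2)}\ge\frac1{I(q_1)}+\frac1{I(q_2)}.\tag{S2}$$

*Objective function of linear strategies* [4, Supplemental Sec. II]. For the control (5), put $U:=\Phi_{zy}^2D/F$ and $k:=\Phi_{zz}$. The long-time conditional variance of $x$ given $z$ is $Ss$, and

$$s=\frac{U+(k+1)^2}{(k+1)(U+k+1)},\qquad J_Q=\frac{QESs}{Ss+E},\qquad J_M=\frac{MF}{2}\left\{\frac{U}{k+1}+2\beta U+k\right\}.\tag{S3}$$

We will also use one change of variable throughout. To $V\in(0,S]$, associate

$$u:=\frac{S(V+E)}{V(S+E)}=1+\frac{E(S-V)}{V(S+E)}\in[1,\infty).\tag{S4}$$

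Since $\sigma=SE/(S+E)^2$ and $J_0=QSE/(S+E)$, direct substitution gives

$$\frac{QEV}{V+E}=\frac{J_0}{u},\qquad\frac{(S-V)(V+E)}{V^2}=\frac{u(u-1)}{\sigma},\qquad\frac{2MF}{\sigma}=\frac{J_0}{\Theta_*}.\tag{S5}$$

## II. Lower Bound for Arbitrary Strategies

In this section, we prove Eq. (8). We allow $\hat x_t$ and $v_t$ to be measurable functions of $t$, $y_t$, and the path of $z$ up to time $t$.

### A. Entropy Balance

For $0<a\le E$, let $y_t^a$ be $x_t$ plus an independent centered Gaussian variable of variance $a$ and density $\varphi_a$. The actual observation is $y_t=y_t^E$. Define

$$q_t^a(y):=\pi_t[\varphi_a(y-x_t)],\qquad I_t^a:=I(q_t^a),\qquad h_t^a(y):=\frac{\pi_t[\varphi_a(y-x_t)b_t]}{q_t^a(y)}.$$

Thus $q_t^a$ is the density of $y_t^a$ given $\mathcal Z_t$, and $h_t^a(y_t^a)=\mathbb E[b_t|y_t^a,\mathcal Z_t]$. Inside expectations, $h_t^a$ denotes this random variable.

Differentiating $q_t^a$ gives $-a\,\partial_y\ln q_t^a(y)=\mathbb E[y_t^a-x_t|y_t^a=y,\mathcal Z_t]$. The orthogonality of conditional expectation then yields the familiar identity

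$$\pi_t\big[(x_t-\mathbb E[x_t|y_t^a,\mathcal Z_t])^2\big]=a-a^2I_t^a.\tag{S6}$$

In particular, $I_t^a\le1/a$. The next lemma is a smoothed version of the balance in Refs. [8,9]. Because of the smoothing, it needs no regularity of the control.

**Lemma 1.** *For fixed $a$, as $T\to\infty$,*

$$\frac1{2F}\langle|h^a|^2\rangle_T=(S+a)\langle I^a\rangle_T-1+O(1/T).\tag{S7}$$

*Proof.* We drop the index $a$ and use primes for $y$ derivatives. Apply Eq. (S1) to $\phi(x)=\varphi(y-x)$. Since $x\varphi(y-x)=y\varphi(y-x)+a\varphi'(y-x)$, we obtain, for each $y$,

$$dq_t=\{(S+a)q_t'+yq_t\}'\,dt+F^{-1/2}q_th_t\cdot d\nu_t.\tag{S8}$$

For $0<\rho\le1$, put $G_\rho(q):=\int_0^q\{1+\ln(r+\rho)\}dr$. We have $0<q_t\le(2\pi a)^{-1/2}$, and $G_\rho'$ and $G_\rho''$ are bounded on this range. Also $|q_th_t|\le(2\pi a)^{-1/2}\pi_t[|b_t|]$. Hence the stochastic integral in Itô's formula for $G_\rho(q_t(y))$ has zero mean.

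The function

$$(S+a)q_t'+yq_t=\pi_t[S\varphi'(y-x_t)+x_t\varphi(y-x_t)]$$

vanishes as $|y|\to\infty$. The $L^1(dy)$ norm of its derivative is at most a constant times $1+\pi_t[|x_t|]$. We may therefore take expectations in Itô's formula, integrate over $y$, and integrate by parts:

$$\mathbb E\!\int\{G_\rho(q_T)-G_\rho(q_0)\}\,dy=\mathbb E\!\int_0^T\!\!\int\frac{q_t^2|h_t|^2/(2F)-(S+a)(q_t')^2-yq_tq_t'}{q_t+\rho}\,dy\,dt.\tag{S9}$$

Up to constant factors, the three terms on the right are dominated by $q_t|h_t|^2$, $(q_t')^2/q_t$, and $|yq_t'|$. Their $y$ integrals are at most $\pi_t[|b_t|^2]$, $1/a$, and a constant times $1+\pi_t[|x_t|]$, respectively. Let $\rho\downarrow0$. By dominated convergence and $\int yq_t'\,dy=-1$, the right side tends to

$$T\left\{\frac{1}{2F}\langle|h|^2\rangle_T-(S+a)\langle I\rangle_T+1\right\}.$$

On the left, $G_\rho(q)\downarrow q\ln q$. By monotone convergence, the limit is $\mathcal H_0-\mathcal H_T$, where $\mathcal H_t:=-\mathbb E\int q_t\ln q_t\,dy$. Concavity of entropy and the Gaussian maximum-entropy bound give

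$$\tfrac12\ln(2\pi e\,a)\le\mathcal H_t\le\tfrac12\ln\{2\pi e\,(a+\mathbb Ex_t^2)\}.$$

Since $\mathbb Ex_t^2$ is bounded in $t$, dividing by $T$ proves Eq. (S7). ∎

### B. Trade-off between Estimation Error and Control Cost

The next lemma uses the fact that the control sees the state only through $y_t$ and the memory.

**Lemma 2.** *For $0<a\le E$,*

$$\langle|h^a|^2\rangle_T^2\le\langle|h^E|^2\rangle_T\,\langle|v|^2\rangle_T.\tag{S10}$$

*Proof.* For almost every $t$,

$$\mathbb E|h_t^a|^2\le\mathbb E|b_t|^2=\mathbb E[b_t\cdot\bar v_t]=\mathbb E[b_t\cdot v_t]=\mathbb E[h_t^E\cdot v_t].$$

The first step is Jensen's inequality, and the second uses $\pi_t[b_t]=0$. The third holds because $\bar v_t=\mathbb E[v_t|x_t,\mathcal Z_t]$ and $b_t$ is determined by $(x_t,\mathcal Z_t)$. The fourth holds because $v_t$ is determined by $(y_t,\mathcal Z_t)$. Averaging over time and applying the Cauchy–Schwarz inequality gives Eq. (S10). ∎

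*Proof of Eq. (8).* Take any sequence $T\to\infty$ along which the two averages in Eq. (3) have finite limits. By Eqs. (S6) and (S7), the limit points of $\langle I^E\rangle_T$ lie in $[1/(S+E),1/E]$. Passing to a subsequence, we may assume that, for some $V\in[0,S]$,

$$\langle I^E\rangle_T\to\frac1{V+E},\qquad\langle|h^E|^2\rangle_T\to2F\,\frac{S-V}{V+E}.\tag{S11}$$

No estimator outperforms the conditional mean, so Eq. (S6) gives

$$J_Q\ge\frac{QEV}{V+E}.\tag{S12}$$

Fix $a<E$. Since $q_t^E=q_t^a*\varphi_{E-a}$, Eq. (S2) gives

$$I_t^E\le \frac{I_t^a}{1+(E-a)I_t^a}.$$

The right side is concave in $I_t^a$, so the same inequality holds between the averages. Equivalently, $1/\langle I^a\rangle_T\le1/\langle I^E\rangle_T-(E-a)$. Hence $\liminf\langle I^a\rangle_T\ge1/(V+a)$, and Lemma 1 yields

$$\liminf\,\langle|h^a|^2\rangle_T\ge2F\,\frac{S-V}{V+a}.\tag{S13}$$

Substituting Eqs. (S11) and (S13) into Lemma 2, we obtain

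$$\left(2F\,\frac{S-V}{V+a}\right)^2\le2F\,\frac{S-V}{V+E}\,\frac{J_M}{M}.$$

Now let $a\downarrow0$. Since $J_M$ is finite, $V>0$, and

$$J_M\ge2MF\,\frac{(S-V)(V+E)}{V^2}.\tag{S14}$$

For $V=S$ this inequality is trivial. By Eq. (S5), Eqs. (S12) and (S14) are Eq. (8). ∎

## III. Analysis of Ring Strategies

In this section, we prove Eq. (10). Let $0<\lambda\le\Lambda$. Every implied constant below depends only on $\Lambda$.

### A. Stationary Moments

Define

$$\epsilon:=\sqrt{\lambda/n},\qquad\zeta:=\frac{x-m}{\sqrt V},\qquad\Delta:=\frac1n\sum_i\cos2\theta_i\in[-1,1].$$

Then $\sum_i\cos^2\theta_i=n(1+\Delta)/2$. Applying Itô's formula to Eqs. (1), (2), and (9), and using $D/V=2+\lambda$, we find

$$\begin{aligned}
d\theta_i&=2\epsilon\zeta\cos\theta_i\,dt+\sqrt2\,d\xi_i,\\
d\zeta&=-(1+\lambda+\lambda\Delta)\zeta\,dt+\sqrt{2+\lambda}\,d\omega-\sqrt2\,\epsilon\sum_i\cos\theta_i\,d\xi_i,\\
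d\Delta&=-\Big\{4\Delta+\frac{4\epsilon\zeta}{n}\sum_i\sin2\theta_i\cos\theta_i\Big\}dt-\frac{2\sqrt2}{n}\sum_i\sin2\theta_i\,d\xi_i.
\end{aligned}\tag{S15}$$

The pair $(x,\theta\bmod2\pi)$ is a nondegenerate diffusion with smooth coefficients on the product of a line and a torus. All moments of $x_t$ are bounded in time. Hence the strategy is admissible, the time-averaged laws converge to a unique invariant law, and averages of continuous functions of polynomial growth converge.

Write $\langle\cdot\rangle$ for the expectation under this law and $\|\cdot\|_4$ for its $L^4$ norm. The Itô drift of any polynomial in $\zeta$, $\sin\theta_i$, and $\cos\theta_i$ has zero mean under this law. We apply this fact three times.

First, the quadratic variation of $\zeta$ grows at the rate $2+2\lambda+\lambda\Delta\le2+3\lambda$, and its relaxation rate is at least $1$. The test function $\zeta^{2j}$ gives

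$$\langle\zeta^{2j}\rangle\le(2j-1)(1+3\lambda/2)\langle\zeta^{2j-2}\rangle.\tag{S16}$$

Thus each fixed moment of $\zeta$ is $O(1)$.

Second, the quadratic variation of $\Delta$ grows at a rate of at most $8/n$. The test function $\Delta^4$ gives $\langle\Delta^4\rangle\le\epsilon\langle|\zeta||\Delta|^3\rangle+3\langle\Delta^2\rangle/n$. By Hölder's inequality, $\|\Delta\|_4^2\le\epsilon\|\zeta\|_4\|\Delta\|_4+3/n$, and so

$$\|\Delta\|_4\le\epsilon\|\zeta\|_4+\sqrt{3/n}=O(n^{-1/2}).\tag{S17}$$

Third, let $H_j=H_j(\zeta)$ be the monic Hermite polynomials. They satisfy $H_j''-\zeta H_j'=-jH_j$ and $\zeta H_j-H_j'=H_{j+1}$. Let $\psi=\cos l\theta_i$ or $\sin l\theta_i$, and put $R_j:=H_j''/2-\zeta H_j'$. Since $d[\zeta,\theta_i]=-2\epsilon\cos\theta_i\,dt$, the test function $H_j\psi$ gives

$$\{(1+\lambda)j+l^2\}\langle H_j\psi\rangle=\lambda\langle\Delta R_j\psi\rangle+2\epsilon\langle H_{j+1}\psi'\cos\theta_i\rangle.\tag{S18}$$

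### B. Evaluation of the Objective Function

Take $\psi=\sin l\theta_i$ with $j,l\in\{1,3\}$. Equations (S16)–(S18) give

$$\langle H_j\sin l\theta_i\rangle=O(\lambda n^{-1/2})+O(\epsilon)=O(\epsilon).\tag{S19}$$

Next take $\psi=\cos2\theta_i$, for which $\psi'\cos\theta_i=-\sin\theta_i-\sin3\theta_i$. Averaging Eq. (S18) over $i$ gives, for $j\in\{0,2\}$,

$$\{(1+\lambda)j+4\}\langle H_j\Delta\rangle=\lambda\langle\Delta^2R_j\rangle-\frac{2\epsilon}{n}\sum_i\langle H_{j+1}(\sin\theta_i+\sin3\theta_i)\rangle.$$

The first term on the right is $O(\lambda/n)$ by Eqs. (S16) and (S17). The second is $O(\epsilon^2)=O(\lambda/n)$ by Eq. (S19). Therefore

$$\langle\Delta\rangle=O(\lambda/n),\qquad\langle\zeta^2\Delta\rangle=O(\lambda/n).\tag{S20}$$

Finally, Eq. (S18) with $j=2$ and $\psi=1$ reads

$$2(1+\lambda)(\langle\zeta^2\rangle-1)=\lambda\langle\Delta(1-2\zeta^2)\rangle=O(\lambda^2/n).\tag{S21}$$

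From Eq. (9),

$$x-\hat x=\frac{E(x-m)-V(y-x)}{V+E},\qquad|v|^2=\frac{F\lambda}{V}(1+\Delta)(y-m)^2.$$

The noise $y-x$ is independent of $(x,z)$, so Eqs. (S20) and (S21) give

$$\begin{aligned}
J_Q&=Q\,\frac{E^2V\langle\zeta^2\rangle+V^2E}{(V+E)^2}=\frac{QEV}{V+E}\{1+O(\lambda^2/n)\},\\
J_M&=\frac{MF\lambda}{V}\langle(1+\Delta)(V\zeta^2+E)\rangle=\frac{MF\lambda(V+E)}{V}\{1+O(\lambda/n)\}.
\end{aligned}\tag{S22}$$

Here $\lambda=2(S-V)/V$, so Eq. (S4) becomes $u=1+\lambda\beta/(1+2\beta)$. By Eq. (S5), Eq. (S22) is Eq. (10). ∎

## IV. Phase Boundary and Continuity

In this section, we prove Theorems 1 and 2. Define, for $u\ge1$,

$$f(u):=\frac1u+\frac{u(u-1)}{\Theta_*}=1-\frac{(u-1)(\Theta_*-u^2)}{u\,\Theta_*}.\tag{S23}$$

By Eq. (8), every strategy has $J/J_0\ge f(u)$ for some $u\ge1$. If $\Theta_*\le1$, then $f\ge1$, so the memoryless strategy is optimal.

Now let $\Theta_*>1$. Consider the ring strategy with $u=1+\eta$, where $0<\eta\le1$. Then $\lambda=\eta(1+2\beta)/\beta$. By Eq. (10) and $1/u\le1-\eta+\eta^2$, there is a constant $K\ge2$, depending only on $\beta$, such that

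$$J/J_0\le1-(1-\Theta_*^{-1})\,\eta+K\eta^2\qquad\text{for all }n\ge1.$$

The choice $\eta=(1-\Theta_*^{-1})/(2K)$ gives $\chi_n\ge(1-\Theta_*^{-1})^2/(4K)>0$. This completes Theorem 1 and proves the lower bound in Eq. (11).

If $J\le J_0$, then $f(u)\le1$, which forces $u^2\le\Theta_*$. Hence $J_Q\ge J_0\Theta_*^{-1/2}$ and $J_M\le J_0-J_Q$, proving Theorem 2(b). In this range of $u$, the inequality $(u-1)/u\le(u^2-1)/2$ gives

$$1-f(u)\le\frac{(u^2-1)(\Theta_*-u^2)}{2\Theta_*}\le\frac{(\Theta_*-1)^2}{8\Theta_*}.$$

This is the upper bound in Eq. (11).

Finally, $f$ is strictly convex, and $f'(u)=0$ exactly when $u^2(2u-1)=\Theta_*$. Its minimum is $f(u_*)=(3u_*-2)/\{u_*(2u_*-1)\}$. Equation (8) gives the left inequality in Eq. (12), and Eq. (10) at $u=u_*$ gives the right one. ∎

## V. Exact Optimization of $\Phi_{zy}$ and $\Phi_{zz}$

In this section, we prove Theorem 3. We first minimize the control cost at fixed estimation error, which leaves a function of one variable.

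### A. Reduction to One Variable

If $Uk=0$, Eq. (S3) gives $s=1$ and $J\ge J_0$, with equality only at $U=k=0$. On the line $k=0$, $J$ has a positive derivative in $U$, so this line contains no stationary point with $\Phi_{zy}\ne0$.

For $U,k>0$, put

$$r:=s(k+1)-1=\frac{k(k+1)}{U+k+1}.$$

The map $(U,k)\mapsto(s,r)$ is a diffeomorphism from $(0,\infty)^2$ onto $(0,1)\times(0,\infty)$, with inverse

$$k=\frac{1+r}{s}-1,\qquad U=\frac{(1-s)(1+r)^2}{s^2r}.\tag{S24}$$

Substituting into Eq. (S3) and collecting powers of $r$, we obtain

$$J_M=\frac{MF}{2}\left\{\frac Nr+2N+(N+1)r\right\},\qquad N:=\frac{(1-s)(s+2\beta)}{s^2}.$$

Let $u>1$ correspond to $V=Ss$ through Eq. (S4), and put $p:=u(u-1)$ and $w:=2u-1$. By Eq. (S5), $N=p/\sigma$ and

$$\frac J{J_0}=\frac1u+\frac1{4\Theta_*}\left\{\frac pr+2p+(p+\sigma)r\right\}.\tag{S25}$$

For fixed $u$, the only stationary point in $r$ is the minimum at $r=\tau:=\sqrt{p/(p+\sigma)}$, where $J/J_0$ equals

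$$g(u):=\frac1u+\frac{p+\sqrt{p(p+\sigma)}}{2\Theta_*}.\tag{S26}$$

Thus, up to the sign of $\Phi_{zy}$, the memory-based stationary points of $J$ correspond one-to-one to the zeros of $g'$ on $(1,\infty)$. The endpoint $g(1)=1$ represents the memoryless strategy.

Since $\sqrt{p(p+\sigma)}<p+\sigma/2$, we have $g<f+\sigma/(4\Theta_*)$ on $[1,\infty)$. Evaluating at the minimizer of $f$, and using Eq. (8) and $\sigma J_0/(4\Theta_*)=MF/2$, proves Theorem 3(c).

### B. Analysis of the Two Thresholds

Define

$$A_T(u):=\frac{u^2w(1+\tau)^2}{4\tau},\qquad A_L(u):=\frac{u^2(1+\tau)}{2\tau}.$$

Equation (S26) gives

$$g'(u)=\frac{A_T(u)-\Theta_*}{u^2\Theta_*},\qquad g(u)-1=\frac{(u-1)\{A_L(u)-\Theta_*\}}{u\,\Theta_*}.\tag{S27}$$

As $u$ increases from $1$ to $\infty$, $\tau$ increases from $0$ to $1$. Both $A_T$ and $A_L$ therefore diverge at both ends. Using $\tau'/\tau=w(1-\tau^2)/(2p)$, we find

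$$\begin{aligned}
\frac{A_T'}{A_T}&=\frac{w}{2p}\left\{4-\Big(1+\frac1w\Big)^2-(1-\tau)^2\right\},\\
\frac{A_L'}{A_L}&=\frac{w}{2p}\left\{1+\tau-\frac2w\right\}.
\end{aligned}\tag{S28}$$

Each expression in braces increases strictly with $u$, from $-1$ to a positive limit. Hence each $A_X$ decreases strictly to a unique minimum and then increases strictly.

The braces vanish exactly when $w=w_T(\tau)$ and $w=w_L(\tau)$, respectively. Since $p=(w^2-1)/4$, the definition of $\tau$ is equivalent to $(w^2-1)(1-\tau^2)=4\sigma\tau^2$. After substituting $w=w_X(\tau)$, the left side decreases to zero on $(0,1)$ while the right side increases from zero. The root $\tau_X$ is thus unique, and the minimum of $A_X$ lies at $u_X:=\{1+w_X(\tau_X)\}/2$.

By Eq. (14), $\vartheta_X=A_T(u_X)$. Moreover, $A_T/A_L=w(1+\tau)/2$ equals $1$ at $u_L$. Consequently,

$$\min A_T=\vartheta_T,\qquad\min A_L=A_T(u_L)=\vartheta_L.\tag{S29}$$

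Each of the factors $u^2$, $w$, and $(1+\tau)^2/(4\tau)$ exceeds $1$, so $\vartheta_T>1$. At $u_L$, the first brace in Eq. (S28) equals $(1-\tau)(3+5\tau)/4>0$. Thus $u_L$ is not the minimizer of $A_T$, and $\vartheta_T<\vartheta_L$.

By Eq. (S27), the zeros of $g'$ are the solutions of $A_T=\Theta_*$. The shape of $A_T$ then proves Theorem 3(a).

By the same equation, $g<1$ somewhere if and only if $\Theta_*>\vartheta_L$. For $\Theta_*<\vartheta_L$, we have $g>1$ on $(1,\infty)$, so the memoryless strategy is the unique linear optimum. For $\Theta_*>\vartheta_L$, the minimum of $g$ lies at the larger solution of $A_T=\Theta_*$. This solution exceeds $u_L$ because $A_T(u_L)=\vartheta_L<\Theta_*$. Since $J_Q=J_0/u$, Theorem 3(b) follows. ∎
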